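# A CRITERION FOR CONVERGENCE OF THE NEWTON-BASED MATRIX SPLITTING ITERATIVE METHOD UP TO THE SOLVABILITY THRESHOLD OF GENERALIZED ABSOLUTE VALUE EQUATION WITH NONLINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract** The equation $Ax-B|x|+f(x)=b$ is uniquely solvable for all $b$ and all $L$-Lipschitz $f$ exactly when $L$ is below a number $\sigma_*$ determined by $A$ and $B$. For $\sigma_*>0$, we determine when the Newton-based matrix splitting method of Ma, Wu and Xie, with one fixed relaxation parameter, converges uniformly linearly for every $L<\sigma_*$. Such a parameter exists if and only if the method converges uniformly linearly for $f=0$ and a symmetry condition holds on certain singular subspaces. The symmetry condition holds for almost every $A$. Under these two conditions every sufficiently large parameter works, and the method also converges at $L=\sigma_*$ whenever a solution exists. For an arbitrary parameter and a contractive splitting, we find the best possible bound on $L$ in terms of three norm estimates. This bound contains the convergence theorem of Ma, Wu and Xie.

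**Keywords** Generalized absolute value equation with nonlinear term, matrix splitting, unique solvability, global convergence, Whitney extension.

**MSC(2010)** 65H10, 90C30.

## 1. Introduction

This paper concerns the generalized absolute value equation with nonlinear term (NGAVE)

$$Ax-B|x|+f(x)=b, \tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, the absolute value is taken componentwise, and $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz in the Euclidean norm. For constant $f$ it reduces to the generalized absolute value equation (GAVE)

$$F(x):=Ax-B|x|=c, \tag{1.2}$$

which is closely related to the linear complementarity problem [9].

The generalized Newton method of Mangasarian [8] changes its coefficient matrix from step to step. Wang, Cao and Chen [13] replaced this matrix by a fixed one. Zhou, Wu and Li [18] then introduced a splitting $A=M-N$ and obtained the Newton-based matrix splitting (NMS) iteration

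$$x^{(k+1)}=T_c(x^{(k)}),\qquad T_c(x)=P^{-1}(Qx+B|x|+c), \tag{1.3}$$

where $P=M+\Omega$ is nonsingular and $Q=N+\Omega$. They proved convergence for $\|P^{-1}\|(\|Q\|+\|B\|)<1$. Li and Chen [6, Corollary 3.4] weakened this to $\|P^{-1}Q\|+\|P^{-1}B\|<1$. For $P=A$, the condition $\rho(|A^{-1}B|)<1$ also suffices [12].

Ma, Wu and Xie [7] extended (1.3) to NGAVE (1.1) by tracking $f(x)$ with an auxiliary vector, updated with a relaxation parameter $\alpha>0$ (Algorithm 3.1 below). Their main result [7, Theorem 4.1] gives global convergence when

$$\|P^{-1}\|\,(\|Q\|+\|B\|+L)<1. \tag{1.4}$$

We are not aware of a later improvement for nonconstant $f$. The natural limit for such a result is

$$L<\sigma_*:=\min\{\sigma_{\min}(A-BD):\ D\text{ diagonal},\ |d_{ii}|\le1\}, \tag{1.5}$$

since (1.5) characterizes unique solvability for all $L$-Lipschitz $f$ (Theorem 2.1). Condition (1.4) can fall short of this limit by an arbitrarily large factor.

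For large $\alpha$ the auxiliary vector moves slowly. General results on timescale separation, such as [2, Theorem 1], give convergence when the slow step is small relative to the contraction margin of the reduced problem. That reasoning leads to a parameter $\alpha$ which depends on $L$ and grows as $L\uparrow\sigma_*$. We ask whether *one* value of $\alpha$ can serve the whole range (1.5). Our results are as follows.

1. Suppose that (1.3) converges uniformly linearly and that the symmetry condition (S) of Section 3 holds. Then there is $\alpha_0$, depending only on $A,B,P$, such that every $\alpha\ge\alpha_0$ gives global linear convergence for all $L<\sigma_*$. It also gives convergence for $L=\sigma_*$ when (1.1) is solvable (Theorem 4.1). Condition (S) holds for almost every $A$.
2. Both hypotheses are necessary for uniform linear convergence throughout (1.5) with one parameter (Theorem 4.2 and Corollary 4.1).
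3. For contractive splittings and every $\alpha>0$, without (S), we replace (1.4) by a condition that is optimal for the norm estimates it uses (Theorem 4.3).

The first result rests on the piecewise linear structure of $F$. The increments that $F$ stretches least form a finite union of subspaces. Under (S), the first-order error caused by the lag of the iteration is an exact differential on this union. Whitney's extension theorem turns it into a correction of the Lyapunov function. The third result uses the method of quadratic constraints on consecutive iterates [1, 5].

Section 2 treats solvability, and Section 3 states the algorithm and its basic estimates. Section 4 proves the convergence results. Examples and conclusions follow in Sections 5 and 6.

We close this section with some notation. The symbols $\|\cdot\|$, $\rho(\cdot)$ and $\sigma_{\min}(\cdot)$ denote the 2-norm, the spectral radius and the smallest singular value. Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$, and let $\mathcal S\subset\mathcal D$ consist of those with diagonal entries $\pm1$. We write $A_D=A-BD$.

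## 2. Unique solvability of the equation

The constant $1/\sigma_*=\max_{\mathcal D}\|A_D^{-1}\|$ is known from error bounds for absolute value equations [15, 17]. The case $L=0$ of Theorem 2.1 is also known; see [16]. We include the short proofs.

**Lemma 2.1.** *The pairs $(x-x',|x|-|x'|)$ with $x,x'\in\mathbb R^n$ are exactly the pairs $(h,Dh)$ with $h\in\mathbb R^n$ and $D\in\mathcal D$. In particular, $\|F(x)-F(x')\|\ge\sigma_*\|x-x'\|$.*

**Proof.** One inclusion follows from $||x_i|-|x_i'||\le|x_i-x_i'|$. For the other, take $x=(D|h|+h)/2$ and $x'=(D|h|-h)/2$. □

**Theorem 2.1.** *Let $L\ge0$. NGAVE (1.1) has exactly one solution for every $b$ and every $L$-Lipschitz $f$ if and only if $L<\sigma_*$.*

**Proof.** If $L<\sigma_*$, the continuous map $F+f$ multiplies distances by at least $\sigma_*-L$. Hence it is injective with closed range. The range is open by invariance of domain, so the map is bijective.

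If $L\ge\sigma_*$, choose $D\in\mathcal D$ and a unit vector $h$ with $\|A_Dh\|=\sigma_*$. Put $f(x)=-A_Dhh^Tx$. This map is $L$-Lipschitz, and Lemma 2.1 gives $x-x'=h$ with $(F+f)(x)=(F+f)(x')$. □

For $S\in\mathcal S$, define

$$\mathcal X_S=\ker(A_S^TA_S-\sigma_*^2I),\qquad \mathcal C_S=\{(h,A_Sh):h\in\mathcal X_S\},\qquad \mathcal C=\bigcup_{S\in\mathcal S}\mathcal C_S .$$

Thus $\mathcal X_S=\{0\}$ unless $\sigma_{\min}(A_S)=\sigma_*$. The reduction to sign matrices in the next lemma is in the tradition of [11, 17]. What we need from it is the quadratic estimate (2.1).

**Lemma 2.2.** *Let $\sigma_*>0$. Then $\sigma_*=\min_{S\in\mathcal S}\sigma_{\min}(A_S)$, and there is $\mu>0$ such that*

$$\|v\|^2-\sigma_*^2\|e\|^2\ge\mu\operatorname{dist}((e,v),\mathcal C)^2\qquad\text{whenever }v=A_De,\ D\in\mathcal D. \tag{2.1}$$

**Proof.** The entry $d_{ii}$ occurs only in column $i$ of $A_D$. Hence the determinant and the adjugate of $A_D$ are affine in each $d_{ii}$ separately. With $\pi_S=\prod_i(1+s_{ii}d_{ii})/2\ge0$, this gives

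$$\det A_D=\sum_S\pi_S\det A_S,\qquad \operatorname{adj}A_D=\sum_S\pi_S\operatorname{adj}A_S .$$

The determinant does not vanish on the connected set $\mathcal D$, so it has constant sign. Therefore

$$A_D^{-1}=\sum_S\tau_SA_S^{-1},\qquad \tau_S=\pi_S\frac{\det A_S}{\det A_D}\ge0,\qquad\sum_S\tau_S=1.$$

This proves the first assertion. Since $e=\sum_S\tau_SA_S^{-1}v$, we also have

$$\|v\|^2-\sigma_*^2\|e\|^2=\sum_S\tau_S\Big[\|v\|^2-\sigma_*^2\|A_S^{-1}v\|^2+\sigma_*^2\|A_S^{-1}v-e\|^2\Big].$$

Each bracket is a positive semidefinite quadratic form on $\mathbb R^{2n}$ with kernel $\mathcal C_S$. It therefore dominates a positive multiple of $\operatorname{dist}((e,v),\mathcal C_S)^2$. As $\mathcal S$ is finite, (2.1) follows. □

## 3. The iterative method

We study the infinite sequence generated by the method of [7], so the stopping test is omitted.

**Algorithm 3.1.** ([7])

Step 1. Choose $x^{(0)},y^{(0)}\in\mathbb R^n$, $\alpha>0$, a splitting $A=M-N$, and $\Omega$ such that $P=M+\Omega$ is nonsingular. Put $Q=N+\Omega$.

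Step 2. For $k=0,1,\dots$, compute

$$\begin{cases}x^{(k+1)}=P^{-1}\big(Qx^{(k)}+B|x^{(k)}|-y^{(k)}+b\big),\\[1mm] y^{(k+1)}=\dfrac{1}{1+\alpha}\big(f(x^{(k+1)})+\alpha y^{(k)}\big).\end{cases} \tag{3.1}$$

For a solution $x^*$ of (1.1), put $y^*=f(x^*)$ and

$$e_k=x^{(k)}-x^*,\qquad\eta_k=y^{(k)}-y^*,\qquad v_k=F(x^{(k)})-F(x^*),\qquad a=\alpha(1+\alpha).$$

The first line of (3.1) gives

$$\eta_k=-v_k-P(e_{k+1}-e_k). \tag{3.2}$$

The second gives $f(x^{(k+1)})-y^*=(1+\alpha)\eta_{k+1}-\alpha\eta_k$. Taking squared norms, we get

$$(1+\alpha)\|\eta_{k+1}\|^2-\alpha\|\eta_k\|^2+a\|\eta_{k+1}-\eta_k\|^2\le L^2\|e_{k+1}\|^2. \tag{3.3}$$

**Definition 3.1.** Algorithm 3.1 is *uniformly linearly convergent at level $L$* if there are $C_0\ge1$ and $r\in(0,1)$ with the following property. For every $b$ and every $L$-Lipschitz $f$, there is a solution $x^*$ such that, for all initial points and all $k$,

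$$\|e_k\|+\|\eta_k\|\le C_0r^k(\|e_0\|+\|\eta_0\|).$$

We use two conditions on the matrices.

**(U)** There are $C_0\ge1$ and $r\in(0,1)$ such that, for every $c$, GAVE (1.2) has a solution $x_c$ with $\|T_c^j(x)-x_c\|\le C_0r^j\|x-x_c\|$ for all $x$ and $j\ge0$.

**(S)** For every $S\in\mathcal S$ and all $h,h'\in\mathcal X_S$, we have $\langle A_Sh,Ph'\rangle=\langle A_Sh',Ph\rangle$.

Condition (U) says that the NMS iteration converges uniformly linearly. It holds whenever $T_0$ is a contraction in some norm, and hence under each convergence condition for (1.3) quoted in Section 1. It forces $x_c$ to be unique, so $\sigma_*>0$ by Theorem 2.1. Condition (S) is automatic if all the spaces $\mathcal X_S$ have dimension at most one.

From here to the end of the proof of Theorem 4.1, $C$ and $\kappa$ denote positive constants that depend only on $A,B,P$ and may change from line to line. The exception is Lemma 4.1, which is a general statement.

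**Lemma 3.1.** *Assume (U). There are $\vartheta\in(0,1)$ and $K>0$, depending only on $A,B,P$, and numbers $V_k\ge0$, determined by $b$ and $(x^{(k)},y^{(k)})$, such that for every solution $x^*$,*

$$V_{k+1}^2\le\vartheta V_k^2+(1-\vartheta)K^2\|\eta_{k+1}-\eta_k\|^2, \tag{3.4}$$

$$\|e_{k+1}-e_k\|\le2V_k,\qquad\max\{\|e_k\|,\|e_{k+1}\|\}\le V_k+\|\eta_k\|/\sigma_*, \tag{3.5}$$

$$V_k\le C(\|e_k\|+\|\eta_k\|),\qquad\|\eta_k\|\le C(\|e_k\|+V_k). \tag{3.6}$$

**Proof.** Choose $m$ with $C_0r^m\le1/2$ and put

$$V(c,x)=\sum_{j=0}^{m-1}\|T_c^j(x)-x_c\|.$$

Then $\|x-x_c\|\le V(c,x)\le mC_0\|x-x_c\|$. With $\vartheta=1-1/(2mC_0)$,

$$V(c,T_c(x))\le V(c,x)-\tfrac12\|x-x_c\|\le\vartheta V(c,x).$$

Lemma 2.1 gives $\|x_c-x_{c'}\|\le\|c-c'\|/\sigma_*$, and each $T_c^j(x)$ is globally Lipschitz in $(c,x)$. Hence $V$ is globally Lipschitz in $c$. Write its Lipschitz bound as $(1-\vartheta)K$.

Set $c_k=b-y^{(k)}$ and $V_k=V(c_k,x^{(k)})$. Since $x^{(k+1)}=T_{c_k}(x^{(k)})$,

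$$V_{k+1}\le\vartheta V_k+(1-\vartheta)K\|\eta_{k+1}-\eta_k\|,$$

and (3.4) follows by convexity of the square.

Both $x^{(k)}$ and $x^{(k+1)}$ lie within $V_k$ of $x_{c_k}$. Also $\|x_{c_k}-x^*\|\le\|\eta_k\|/\sigma_*$, because $x^*=x_{b-y^*}$. This gives (3.5) and the first part of (3.6). The second part follows from (3.2). □

## 4. Global convergence

We need the Whitney–Glaeser extension theorem in the following form.

**Lemma 4.1.** ([4, 14]; see also [3]) *Let $\mathcal E\subset\mathbb R^m$ be nonempty and closed. Suppose that $\phi:\mathcal E\to\mathbb R$ and $g:\mathcal E\to\mathbb R^m$ satisfy, for some $\Lambda$ and all $p,p'\in\mathcal E$,*

$$|\phi(p')-\phi(p)-\langle g(p),p'-p\rangle|\le\Lambda\|p'-p\|^2,\qquad\|g(p')-g(p)\|\le\Lambda\|p'-p\|.$$

*Then there is a differentiable function $\Theta:\mathbb R^m\to\mathbb R$ with globally Lipschitz gradient such that $\Theta=\phi$ and $\nabla\Theta=g$ on $\mathcal E$.*

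The next lemma is the central step. Its point is that the coefficient $\sigma_*^2$ is kept without loss.

**Lemma 4.2.** *Assume $\sigma_*>0$ and (S). There is $\Theta:\mathbb R^{2n}\to\mathbb R$ with $|\Theta(p)|\le C\|p\|^2$ such that*

$$\sigma_*^2\|e\|^2+\Theta(p')-\Theta(p)\le\|v\|^2+2\langle v,P(e'-e)\rangle+C\|p'-p\|^2 \tag{4.1}$$

*for all $p'=(e',v')\in\mathbb R^{2n}$ and all $p=(e,v)$ with $v=A_De$, $D\in\mathcal D$.*

**Proof.** Define

$$\phi(p)=\langle v,Pe\rangle,\qquad g(p)=(2P^Tv,0),\qquad\omega(p,p')=\langle v',Pe\rangle-\langle v,Pe'\rangle .$$

Expansion gives

$$\phi(p')-\phi(p)-\langle g(p),p'-p\rangle=\langle v'-v,P(e'-e)\rangle+\omega(p,p'). \tag{4.2}$$

By (S), the bilinear form $\omega$ vanishes on each $\mathcal C_S\times\mathcal C_S$.

Let $p\in\mathcal C_S$ and $p'\in\mathcal C_{S'}$. Let $\Pi$ be the orthogonal projector onto $(\mathcal C_S\cap\mathcal C_{S'})^\perp$. The vectors $p-\Pi p$ and $p'-\Pi p'$ belong to both subspaces. Hence $\Pi p\in\mathcal C_S$, $\Pi p'\in\mathcal C_{S'}$, and

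$$\omega(p,p')=\omega(\Pi p,p')=\omega(\Pi p,\Pi p').$$

The subspaces $\Pi\mathcal C_S$ and $\Pi\mathcal C_{S'}$ intersect only at zero, so

$$\|\Pi p\|+\|\Pi p'\|\le C\|\Pi p-\Pi p'\|\le C\|p-p'\|.$$

There are finitely many pairs $S,S'$. Consequently $|\omega(p,p')|\le C\|p-p'\|^2$ on $\mathcal C\times\mathcal C$.

By (4.2) and the linearity of $g$, Lemma 4.1 applies on $\mathcal C$. Let $\Theta$ be the extension. Since $\Theta(0)=0$ and $\nabla\Theta(0)=0$, we have $|\Theta(p)|\le C\|p\|^2$. The map $\nabla\Theta-g$ is Lipschitz and vanishes on $\mathcal C$, so its norm at $p$ is at most $C\operatorname{dist}(p,\mathcal C)$. Taylor's formula and Young's inequality now give

$$\begin{aligned}\Theta(p')-\Theta(p)&\le2\langle v,P(e'-e)\rangle+C\operatorname{dist}(p,\mathcal C)\|p'-p\|+C\|p'-p\|^2\\&\le2\langle v,P(e'-e)\rangle+\mu\operatorname{dist}(p,\mathcal C)^2+C\|p'-p\|^2 .\end{aligned}$$

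Apply (2.1) to finish the proof. □

**Theorem 4.1.** *Assume (U) and (S). There are positive constants $\alpha_0,C,\kappa$, depending only on $A,B,P$, such that the following hold for every $\alpha\ge\alpha_0$, every $b$, every $L$-Lipschitz $f$ and all initial points.*

*(1) If $L<\sigma_*$, Algorithm 3.1 converges to the unique solution of (1.1), and*

$$\|e_k\|^2+\|\eta_k\|^2\le C\alpha\Big(1+\kappa\,\frac{\sigma_*-L}{\alpha}\Big)^{-k}\big(\|e_0\|^2+\|\eta_0\|^2\big). \tag{4.3}$$

*(2) If $L=\sigma_*$ and (1.1) has a solution, then Algorithm 3.1 converges to a solution.*

**Proof.** Let $L\le\sigma_*$ and let $x^*$ be any solution. For $L<\sigma_*$ it exists and is unique by Theorem 2.1. Put $p_k=(e_k,v_k)$. By Lemma 2.1 we may apply (4.1) to $p_k$ and $p_{k+1}$. From (3.2) and (3.5),

$$\|v_k\|^2+2\langle v_k,P(e_{k+1}-e_k)\rangle\le\|\eta_k\|^2,\qquad\|p_{k+1}-p_k\|\le CV_k .$$

Thus, for a constant $C_1$ depending only on $A,B,P$,

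$$\sigma_*^2\|e_k\|^2+\Theta(p_{k+1})-\Theta(p_k)\le\|\eta_k\|^2+C_1V_k^2. \tag{4.4}$$

Define

$$E_k=\alpha\|\eta_k\|^2+\Theta(p_{k+1})+\frac{a\vartheta}{(1-\vartheta)K^2}V_k^2 .$$

Inequality (3.4) can be written as

$$\frac{a\vartheta}{(1-\vartheta)K^2}(V_{k+1}^2-V_k^2)\le a\|\eta_{k+1}-\eta_k\|^2-\frac a{K^2}V_{k+1}^2 .$$

Add this to (3.3) and to (4.4) at index $k+1$. The result is

$$E_k-E_{k+1}\ge(\sigma_*^2-L^2)\|e_{k+1}\|^2+\Big(\frac a{K^2}-C_1\Big)V_{k+1}^2. \tag{4.5}$$

By (3.5), $|\Theta(p_{k+1})|\le C(\|\eta_k\|^2+V_k^2)$. We can therefore choose $\alpha_0\ge1$, independently of $L,f,b$, so that for $\alpha\ge\alpha_0$,

$$\frac a{K^2}-C_1\ge\kappa\alpha^2,\qquad\kappa(\alpha\|\eta_k\|^2+\alpha^2V_k^2)\le E_k\le C(\alpha\|\eta_k\|^2+\alpha^2V_k^2).$$

Together with (3.5) and (3.6), this yields

$$\kappa\alpha(\|e_k\|^2+\|\eta_k\|^2)\le E_k\le C(\alpha\|e_k\|^2+\alpha^2V_k^2)\le C\alpha^2(\|e_k\|^2+\|\eta_k\|^2). \tag{4.6}$$

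(1) We have $\sigma_*^2-L^2\ge\sigma_*(\sigma_*-L)$ and $(\sigma_*-L)/\alpha\le\sigma_*$. Hence (4.5) and (4.6) imply

$$E_k-E_{k+1}\ge\kappa\,\frac{\sigma_*-L}{\alpha}\,E_{k+1}.$$

Iterating and using (4.6) again gives (4.3).

(2) By (4.5), $E_k$ is nonincreasing and $\sum_kV_k^2<\infty$. By (4.6), for every solution $x^*$,

$$\|e_k\|^2+\|\eta_k\|^2\le C\alpha(\|e_j\|^2+\|\eta_j\|^2)\qquad(k\ge j). \tag{4.7}$$

So the iterates are bounded. By (3.5), $x^{(k+1)}-x^{(k)}\to0$, and (3.2) gives $F(x^{(k)})+y^{(k)}-b\to0$. Since $F$ is Lipschitz, $y^{(k+1)}-y^{(k)}\to0$. Therefore

$$f(x^{(k+1)})-y^{(k+1)}=\alpha(y^{(k+1)}-y^{(k)})\to0 .$$

Any cluster point thus has the form $(\bar x,f(\bar x))$ with $\bar x$ a solution. Applying (4.7) with $x^*=\bar x$ shows that the whole sequence converges to it. □

**Remark 4.1.** Suppose that only (U) holds, and fix $L<\sigma<\sigma_*$. Young's inequality gives (4.1) with $\Theta=0$ and $\sigma$ in place of $\sigma_*$, with a constant depending on $\sigma$. The same proof then gives uniform linear convergence at level $L$ for all large $\alpha$. This is the usual conclusion of timescale separation (compare [2]), and here the required $\alpha$ depends on $L$.

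Without (S), that dependence cannot be removed. The proof uses a perturbation of rank at most two, as in the theory of the real stability radius [10].

**Theorem 4.2.** *Assume that (U) holds and (S) fails. For every $\alpha>0$ there are a linear map $f$ of norm less than $\sigma_*$, a vector $b$, and initial points for which $x^{(k)}$ is bounded and does not converge.*

**Proof.** Fix $S$ for which (S) fails, and put $x^*=S(1,\dots,1)^T$. For a matrix $G$, take $f(x)=Gx$ and $b=F(x^*)+Gx^*$. While the iterates stay in the orthant of $x^*$, the errors satisfy

$$P(e_{k+1}-e_k)=-A_Se_k-\eta_k,\qquad(1+\alpha)\eta_{k+1}-\alpha\eta_k=Ge_{k+1}. \tag{4.8}$$

Let $\mathcal T(G)$ be the iteration matrix of this linear recursion. We first find $G$ with $\|G\|<\sigma_*$ and $\rho(\mathcal T(G))\ge1$.

Let $U\in\mathbb R^{n\times m}$ have orthonormal columns in $\mathcal X_S$. Let $Y\in\mathbb R^{m\times m}$ and $Z=\exp(\varepsilon Y)$, where $\varepsilon>0$. Put

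$$W=-\big(A_SU+PU(Z-I)\big)\big(I+\alpha(I-Z^{-1})\big),\qquad G=WU^T .$$

For every $u\in\mathbb R^m$, the sequences

$$e_k=UZ^ku,\qquad\eta_k=-\big(A_SU+PU(Z-I)\big)Z^ku$$

solve (4.8). Hence $\rho(\mathcal T(G))\ge\rho(Z)$. Moreover $\|G\|=\|W\|$ and

$$W^TW=\sigma_*^2I+\varepsilon(RY+Y^TR^T)+O(\varepsilon^2),\qquad R=U^TA_S^TPU+\alpha\sigma_*^2I .$$

It suffices to make $RY+Y^TR^T$ negative definite and $\rho(Z)\ge1$, and then to take $\varepsilon$ small.

If some unit vector $h\in\mathcal X_S$ satisfies $\langle A_Sh,Ph\rangle+\alpha\sigma_*^2<0$, take $m=1$, $U=h$ and $Y=1$.

Otherwise take $m=2$, and let the columns of $U$ span a plane on which (S) fails. Then $R$ has positive semidefinite symmetric part and nonzero skew part, so $\det R>0$. Put

$$Y=R^{-1}(tJ-I),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Then $RY+Y^TR^T=-2I$. Since $R^{-1}$ is not symmetric, $\operatorname{tr}(R^{-1}J)\ne0$, and we can choose $t$ with $\operatorname{tr}Y=0$. This gives $\det Z=1$, so $\rho(Z)\ge1$. The required $G$ has now been found in both cases.

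The matrix $\mathcal T(0)$ is block triangular, with diagonal blocks $I-P^{-1}A_S$ and $\frac{\alpha}{1+\alpha}I$. Applying (U) near $x^*$ shows that $\rho(I-P^{-1}A_S)<1$. By continuity, $\rho(\mathcal T(sG))=1$ for some $s\in(0,1]$.

Let $(e,\eta)$ be an eigenvector of $\mathcal T(sG)$ with eigenvalue $\zeta$, where $|\zeta|=1$. The first equation of (4.8) shows that $e\ne0$, and we may assume $\operatorname{Re}e\ne0$. Also $\zeta\ne1$, since otherwise $(A_S+sG)e=0$, contrary to $\|sG\|<\sigma_*$.

Scale the eigenvector so that $\|e\|<1$. Then $x^{(k)}=x^*+\operatorname{Re}(\zeta^ke)$ stays in the orthant of $x^*$ and is generated by Algorithm 3.1 with $f(x)=sGx$. Its Cesàro means tend to $x^*$, whereas $x^*+\operatorname{Re}e$ is a cluster point. So it does not converge. □

**Corollary 4.1.** *Let $\sigma_*>0$. The following statements are equivalent.*

*(a) For some $\alpha>0$, Algorithm 3.1 is uniformly linearly convergent at every level $L<\sigma_*$.*

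*(b) The same holds for all sufficiently large $\alpha$.*

*(c) Conditions (U) and (S) hold.*

*No $\alpha$ gives uniform linear convergence at a level $L\ge\sigma_*$.*

**Proof.** Theorem 4.1 shows that (c) implies (b), and (b) implies (a). If (a) holds, taking $f=0$ and $y^{(0)}=0$ gives (U). Theorem 4.2 then gives (S). Finally, every solution yields a fixed point of (3.1). Uniform linear convergence therefore implies unique solvability, and Theorem 2.1 applies. □

**Corollary 4.2.** *Fix $B$. For every $A$ outside a closed set of Lebesgue measure zero, the conclusions of Theorem 4.1 hold for every splitting that satisfies (U).*

**Proof.** The discriminant of the characteristic polynomial of $A_S^TA_S$ is a polynomial in the entries of $A$. It is nonzero at $A=BS+\operatorname{diag}(1,\dots,n)$. Outside the zero sets of these finitely many polynomials, all $\mathcal X_S$ have dimension at most one, so (S) holds. □

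We now turn to an arbitrary prescribed $\alpha>0$, as in [7], and do not assume (S). Given $\beta>0$, $0<q<1$ and $\sigma\ge(1-q)/\beta$, consider the estimates

$$\|P^{-1}\|\le\beta,\qquad\max_{D\in\mathcal D}\|(Q+BD)P^{-1}\|\le q,\qquad\sigma_*\ge\sigma. \tag{4.9}$$

The restriction on $\sigma$ loses nothing, because the first two estimates give

$$\|A_Dh\|\ge(1-q)\|Ph\|\ge(1-q)\|h\|/\beta .$$

Define the following minimum over complex $\zeta$ and $\lambda$:

$$L_*=\min_{|\zeta|=1,\ |\lambda|=q}\ \Big|1+\alpha-\frac\alpha\zeta\Big|\,|\zeta-\lambda|\,\max\Big\{\frac1\beta,\frac{\sigma}{|1-\lambda|}\Big\}. \tag{4.10}$$

**Theorem 4.3.** *Let $\alpha,\beta,q,\sigma$ be as above.*

*(1) We have $(1-q)/\beta\le L_*\le\sigma$. Both inequalities are strict if $\beta\sigma>1-q$. Moreover $L_*\to\sigma$ as $\alpha\to\infty$.*

*(2) Under (4.9), Algorithm 3.1 is uniformly linearly convergent at every level $L<L_*$.*

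*(3) There are $2\times2$ matrices satisfying (4.9), with $B=0$, and a linear $f$ of norm $L_*$ for which uniform linear convergence fails. If $\beta\sigma>1-q$, this equation has a unique solution and some sequence of iterates stays at distance one from it.*

**Proof.** Write $d=|\zeta-1|^2$ and $w=|1+\alpha-\alpha/\zeta|^2$. On the unit circle, $w=1+ad$ and $0\le d\le4$.

(1) The lower bound follows from $w\ge1$ and $|\zeta-\lambda|\ge1-q$. Equality requires $\zeta=1$, $\lambda=q$ and $\beta\sigma=1-q$. The choice $\zeta=1$, $\lambda=q$ gives the upper bound.

If $\beta\sigma>1-q$, choose a nonreal $\lambda$ with $|\lambda|=q$ and $|1-\lambda|<\beta\sigma$. At $\zeta=1$ the expression in (4.10) equals $\sigma$ and has nonzero derivative with respect to $\arg\zeta$. Hence $L_*<\sigma$.

As $\alpha\to\infty$, the minimizing $\zeta$ must tend to $1$. Thus $|\zeta-\lambda|/|1-\lambda|\to1$, which gives the limit.

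(2) The solution exists and is unique, since $L<L_*\le\sigma_*$. The condition $L<L_*$ means that

$$w|\zeta-\lambda|^2>L^2\min\{\beta^2,|1-\lambda|^2/\sigma^2\}\qquad(|\zeta|=1,\ |\lambda|=q). \tag{4.11}$$

*Step 1: replacing the minimum by an average.* For $\theta\in[0,1]$, put $c_0=(1-\theta)\beta^2L^2$ and $c_1=\theta L^2/\sigma^2$. Let $\Gamma_\theta$ be the compact set of pairs with $|\zeta|=1$, $\operatorname{Im}\zeta\ge0$, $|\lambda|=q$ and

$$w|\zeta-\lambda|^2\le c_0+c_1|1-\lambda|^2. \tag{4.12}$$

We show that $\Gamma_\theta$ is connected or empty. With $\psi=(1+q^2)(w-c_1)-c_0$, inequality (4.12) reads

$$\psi\le2\operatorname{Re}\big(\bar\lambda(w\zeta-c_1)\big).$$

For fixed $\zeta$, the admissible $\lambda$ form a connected subset of the circle. This subset is nonempty exactly when $\psi\le0$ or

$$\Psi:=\psi^2-4q^2\big((w-c_1)^2+c_1wd\big)\le0 .$$

It suffices to show that the corresponding values of $d\in[0,4]$ form an interval. Here $\psi$ is affine and increasing in $d$. The polynomial $\Psi$ has degree at most two, and its coefficient of $d^2$ is $a((1-q^2)^2a-4q^2c_1)$. There are three cases.

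- If this coefficient is nonnegative, both $\{\psi\le0\}$ and $\{\Psi\le0\}$ are intervals. If the first is neither empty nor $[0,4]$, they meet at the zero of $\psi$.
- If the coefficient is negative and $c_0<(1-q)^2(1-c_1)$, then $\psi>0$ throughout and $\Psi(0)>0$. By concavity, $\{\Psi\le0\}$ is an interval.
- If the coefficient is negative and $c_0\ge(1-q)^2(1-c_1)$, then $qc_1>(1-q)^2a$. At $\lambda=q\zeta$, the left side of (4.12) minus the right side is
$$(1-q)^2(1-c_1)-c_0+d\big((1-q)^2a-qc_1\big)\le0 .$$
So every $d$ is admissible.

This proves connectedness.

Suppose that all $\Gamma_\theta$ are nonempty. By (4.11), no point of any $\Gamma_\theta$ has $|1-\lambda|=\beta\sigma$. Points of $\Gamma_0$ have $|1-\lambda|<\beta\sigma$, and points of $\Gamma_1$ have $|1-\lambda|>\beta\sigma$. By compactness, the sets of $\theta$ for which each type of point occurs are closed. They cover $[0,1]$, so some $\Gamma_\theta$ contains both types. This contradicts connectedness.

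Fix $\theta$ with $\Gamma_\theta$ empty. Then

$$\psi>2q|w\zeta-c_1|\quad(|\zeta|=1),\qquad c_0<(1-q)^2(1-c_1). \tag{4.13}$$

*Step 2: a positive definite form.* Set

$$m_0=\frac{(1-q^2)(1-c_1)-c_0}{2q^2}>0,\qquad m_1=\frac{(1-q^2)a}{2q^2}>0 .$$

For $z,t\in\mathbb C$, define

$$\mathcal H_\zeta(z,t)=w|\zeta z-t|^2-c_0|z|^2-c_1|z-t|^2+(m_0+m_1d)(|t|^2-q^2|z|^2).$$

On the unit circle this equals

$$\frac\psi2|z|^2+\frac{\psi}{2q^2}|t|^2-2\operatorname{Re}\big((w\zeta-c_1)z\bar t\big),$$

which is positive definite by (4.13). By continuity, there are $\varepsilon>0$ and $r$ with $\max\{q,\alpha/(1+\alpha)\}<r<1$ such that $\mathcal H_\zeta(z,t)\ge\varepsilon(|z|^2+|t|^2)$ for $|\zeta|=r$.

*Step 3: summation.* Fix $j\ge0$ and replace $f(x^{(k)})$ by $y^*$ in (3.1) for $k>j$. The iterates up to index $j$ are unchanged. For the modified sequence, put

$$z_k=Pe_k,\qquad t_k=z_k-v_k,\qquad u_k=(1+\alpha)\eta_k-\alpha\eta_{k-1}.$$

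By (3.2), $\eta_k=t_k-z_{k+1}$. Lemma 2.1 and (4.9) give

$$\|t_k\|\le q\|z_k\|,\qquad\|t_{k+1}-t_k\|\le q\|z_{k+1}-z_k\|\qquad(k\ge0), \tag{4.14}$$

$$\|u_k\|^2\le L^2\|e_k\|^2\le c_0\|z_k\|^2+c_1\|z_k-t_k\|^2\qquad(k\ge1). \tag{4.15}$$

For $k>j$ we have $\eta_k=\frac{\alpha}{1+\alpha}\eta_{k-1}$. Since $\|z_{k+1}\|\le q\|z_k\|+\|\eta_k\|$, the sequences $r^{-k}z_k$ and $r^{-k}t_k$ are summable.

Set $z_k=t_k=0$ for $k<0$, and extend $\eta_k=t_k-z_{k+1}$ and $u_k$ by their formulas. Then (4.14) holds for all integers $k$, and (4.15) holds except possibly at $k=-1,0$. Parseval's identity on $|\zeta|=r$, applied to each coordinate, gives

$$\begin{aligned}\varepsilon\sum_kr^{-2k}(\|z_k\|^2+\|t_k\|^2)\le\sum_kr^{-2k}\Big[&\|u_k\|^2-c_0\|z_k\|^2-c_1\|z_k-t_k\|^2\\&+m_0\big(\|t_k\|^2-q^2\|z_k\|^2\big)\\&+m_1\big(\|t_{k+1}-t_k\|^2-q^2\|z_{k+1}-z_k\|^2\big)\Big].\end{aligned}$$

The right side is at most $\|u_{-1}\|^2+\|u_0\|^2$, where $u_{-1}=-(1+\alpha)z_0$ and $u_0=(1+\alpha)\eta_0+\alpha z_0$. This bound does not depend on $j$. Since $j$ is arbitrary, the original iterates satisfy the estimate in Definition 3.1.

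(3) Let $(\zeta,\lambda)$ attain (4.10), and put $\nu=\max\{1/\beta,\sigma/|1-\lambda|\}$. Identify $\mathbb R^2$ with $\mathbb C$ and take

$$B=\Omega=0,\qquad M=\nu,\qquad N=\nu\lambda,\qquad f(x)=\nu(\lambda-\zeta)(1+\alpha-\alpha/\zeta)x .$$

Then (4.9) holds and $f$ has norm $L_*$. For any $x^*$ and $b=Ax^*+f(x^*)$, the errors $e_k=\zeta^k$ and $\eta_k=\nu(\lambda-\zeta)\zeta^k$ are generated by (3.1). They have constant norm. If $\beta\sigma>1-q$, then $L_*<\sigma$ by (1), so the solution is unique. □

**Remark 4.2.** Take $\beta=\|P^{-1}\|$, $q=\beta(\|Q\|+\|B\|)$ and $\sigma=\sigma_*$. If this $q$ is zero, use a sufficiently small positive value instead. Condition (1.4) is $L<(1-q)/\beta$. Thus Theorem 4.3 contains [7, Theorem 4.1] for every $\alpha>0$. The improvement is strict unless $(1-q)/\beta$ already equals the solvability threshold.

## 5. Examples

Both examples are verified analytically.

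**Example 5.1.** Let $s>0$, $\delta\ge0$ and $s+\delta<1$, and take

$$A=\begin{pmatrix}1&-s\\s&1\end{pmatrix},\qquad B=\delta I,\qquad M=I,\qquad\Omega=0 .$$

The map $T_0$ is a contraction, so (U) holds. Condition (1.4) reads $L<1-s-\delta$.

For $S=\pm I$, the matrix $A_S$ has the double singular value $\sqrt{(1\mp\delta)^2+s^2}$. For the other two sign matrices, the singular values are $\sqrt{1+s^2}\pm\delta$. Hence $\sigma_*=\sqrt{1+s^2}-\delta$.

If $\delta>0$, all $\mathcal X_S$ have dimension at most one. One value of $\alpha$ then works for every $L<\sigma_*$. For $s=0.98$ and $\delta=0.01$, this extends the range from $L<0.01$ to $L\le1.39$. The ratio of the two bounds is unbounded as $s+\delta\uparrow1$.

If $\delta=0$, then $\mathcal X_S=\mathbb R^2$ and $A^TP=A^T$ is not symmetric. By Theorem 4.2, no value of $\alpha$ covers all $L<\sigma_*$.

**Example 5.2.** Consider the Jacobi variant in [7, Example 5.1], for which that paper reports that (1.4) fails. There $f=\sin$, so $L=1$, and

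$$A=9I-H,\qquad B=7I-H,\qquad P=13.8I-1.2H,\qquad Q=4.8I-0.2H .$$

The matrix $H$ is nonnegative with row and column sums at most $4$, so $\|H\|\le4$.

For a unit vector $h$ and $S\in\mathcal S$, put $h_\pm=(I\pm S)h/2$ and $\xi=\|h_-\|$. Then

$$\|A_Sh\|=2\|h_++8h_--Hh_-\|\ge2\big(\sqrt{1+63\xi^2}-4\xi\big)\ge2\sqrt{47/63}>1.7 .$$

Also,

$$P^{-1}(Q+BS)h=(I-2P^{-1})h_++\big(7P^{-1}-\tfrac23I\big)h_- .$$

Von Neumann's inequality bounds the norm of a rational function of $H$, with no poles in the disk $|z|\le4$, by its maximum modulus on that disk. On this disk, $(13.8-1.2z)^{-1}$ fills the disk with real diameter $[1/18.6,\,1/9]$. Hence the two matrices on the right have norms at most $0.893$ and $0.291$.

By the Cauchy–Schwarz inequality and convexity in $D$, the map $T_0$ is a contraction with factor at most $0.94$. Thus (U) holds, and Lemma 2.2 gives $\sigma_*>1.7>L$. Remark 4.1 proves global convergence for all sufficiently large $\alpha$. This argument does not cover the value $\alpha=0.5$ used in the experiments of [7].

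## 6. Conclusions

Conditions (U) and (S) characterize when one relaxation parameter gives uniform linear convergence of Algorithm 3.1 throughout the range $L<\sigma_*$. For almost every $A$, any splitting that converges uniformly linearly for the GAVE therefore handles every Lipschitz term below the solvability threshold, once $\alpha$ exceeds a bound depending only on the matrices. For a prescribed $\alpha$, formula (4.10) gives the optimal threshold under the estimates (4.9). The constant $\alpha_0$ in Theorem 4.1 is not explicit, and useful estimates of it for structured matrices remain to be found.
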